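\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Ns}{N^{\downarrow}}
\newcommand{\gen}{\langle S\rangle}

\begin{document}

\title{How many parallel solutions make preemptive \\ makespan scheduling optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online algorithm builds several preemptive schedules in parallel on $m\geq 2$ identical machines, and outputs the one with the smallest makespan. For arbitrary job sizes, no finite number of schedules guarantees an optimal output. We ask how many are needed when the sizes belong to a set $S$ that is known in advance. For $d$ sizes, $m^d$ solutions always suffice and are sometimes necessary, and this also holds for machines with arbitrary speeds. For a specific set, the answer depends on its additive structure. If $S$ consists of integers with greatest common divisor $1$ and maximum $P$, and $m\geq P^3$, the answer is exactly $mP$ minus the number of positive integers that are not sums of sizes. For $S=\{1,\ldots,P\}$, it is $mP$ for every $m\geq 3$, and it drops to $mP-\lfloor \frac{P-1}{m-1}\rfloor$ if jobs arrive sorted by non-increasing size. For two machines we find the exact number for every finite set, and we show that sorting does not reduce it.
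\end{abstract}

\section{Introduction}
In online preemptive scheduling, jobs of sizes $p_1,p_2,\ldots$ are revealed one at a time, and there are $m\geq 2$ machines. Before the next job is revealed, job $j$ must irrevocably receive finitely many time slots, of total length $p_j$. A machine never runs two jobs at once, and a job never runs on two machines at once. Idle time is allowed. The cost of a schedule is its makespan, the time at which its last slot ends. Let $W_j$ denote the total size of the first $j$ jobs, where $W_0=0$. By a theorem of McNaughton \cite{McN}, the optimal offline makespan for these jobs is
$$\max\Big\{\frac{W_j}{m},\ \max_{i\leq j}p_i\Big\} \ .$$
Machines are identical unless stated otherwise. One of our results also covers uniformly related machines, where a slot of length $t$ on a machine of speed $v$ processes a part of size $vt$.

We use the model of parallel solutions, due to Kellerer, Kotov, Speranza, and Tuza \cite{KKST}. A {\it solution} is a deterministic online scheduler. An algorithm runs a fixed number of solutions on the same input, and when the input stops, it pays the smallest of their makespans. Its competitive ratio is the supremum, over all inputs, of this cost divided by the optimal offline makespan. Running $2^b$ solutions is the same as reading $b$ bits of advice before the first job.

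With one solution, the best competitive ratio for the preemptive problem is $\frac{m^m}{m^m-(m-1)^m}$ \cite{CVW}, which is $\frac43$ for two machines. An input is {\it sorted} if its sizes are non-increasing. The best ratios for sorted inputs are known as well, and for two machines the value is $\frac65$ \cite{SSW}. Ratio $1$ is achievable if the optimal makespan is given in advance \cite{McN,ES}, or if a bounded amount of migration is permitted \cite{EL}. For non-preemptive scheduling, parallel solutions and advice were studied in \cite{KKST,AH,Doh,RRS,BFKM}. In particular, Renault, Ros\'en, and van Stee \cite{RRS} showed that an optimal non-preemptive schedule for $n$ jobs of arbitrary sizes requires $(n-2m)\log_2 m$ bits of advice.

The closest work to ours is that of Epstein \cite{Eps}, who studied parallel solutions for the preemptive problem. She proved that for two machines and two solutions the best ratio is $\sqrt5-1$, and that it is $6-2\sqrt6$ for sorted inputs. She also showed that the ratio tends to $1$ as solutions are added, but that no finite number of solutions achieves ratio $1$. On the other hand, she remarked that for identical jobs on two machines, two solutions do achieve ratio $1$, with one solution for each parity of the number of jobs. The inputs in her impossibility proof have at most two distinct sizes each, but the second size is chosen from a continuum. This suggests the following question: {\it for which sets of job sizes can parallel solutions be exactly optimal, and how many solutions does this take?} We are not aware of earlier work on it beyond these two cases.

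Let $S$ be a non-empty set of positive reals, known to the algorithm. An algorithm is {\it optimal} for $S$ if, for every input with sizes in $S$, one of its solutions has the optimal offline makespan. We let $N_m(S)$ be the smallest number of solutions of such an algorithm, and we let $\Ns_m(S)\leq N_m(S)$ be the corresponding number for sorted inputs. For a finite set we write $d=|S|$ and $P=\max S$. The {\it rank} of $S$ is the dimension of its span over the rationals. The set of all finite sums of elements of $S$, with repetitions allowed and including $0$, is denoted by $\gen$. If $S$ consists of integers with greatest common divisor $1$, then only finitely many positive integers are missing from $\gen$. Their number $\gamma(S)$ is called the {\it genus} of the numerical semigroup $\gen$ (see \cite{RG}).

\medskip
\noindent{\bf Our results.} We show that $N_m(S)$ is finite exactly when $S$ is finite, and that its maximum over sets of $d$ sizes is $m^d$. The maximum is the same for every vector of machine speeds. For a fixed finite set of rank $r$, we show that $N_m(S)=\Theta(m^r)$ as $m$ grows. For $d$ rationally independent sizes within a factor of $\frac{m}{m-1}$ of each other, the value is exactly $\binom{m+d-1}{d}$.

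Our main results are exact values for integer sizes and for two machines. For integers with greatest common divisor $1$, and for $m\geq P^3$, we prove that
$$N_m(S)=\Ns_m(S)=mP-\gamma(S) \ .$$
For $S=\{1,\ldots,P\}$ we find both numbers for all $m$ and $P$. They differ exactly when $3\leq m\leq P$. For two machines the two numbers never differ, and a greedy procedure computes them for every finite set. For example, the sizes $1,2,4,\ldots,2^{d-1}$ require exactly $F_{d+2}$ solutions on two machines, where $F_1=F_2=1,F_3=2,\ldots$ are the Fibonacci numbers. Table \ref{tab} lists the exact values.

\begin{table}[h!]
\centering\small\renewcommand{\arraystretch}{1.35}
\begin{tabular}{||l|c||c|c||}
\hline
sizes & machines & unsorted & sorted \\ \hline\hline
one size \cite{Eps,SSW} & $m=2$ & $2$ & $2$ \\ \hline
all positive reals \cite{Eps} & $m=2$ & $\infty$ & $\infty$ \\ \hline\hline
the worst set of $d$ sizes & $m\geq2$, any speeds & $m^d$ & $m^d$ \\ \hline
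$d$ independent sizes, $P\leq\frac m{m-1}\min S$ & $m\geq 2$ & $\binom{m+d-1}{d}$ & $\binom{m+d-1}{d}$ \\ \hline
integers with $\gcd$ equal to $1$ & $m\geq P^3$ & $mP-\gamma(S)$ & $mP-\gamma(S)$ \\ \hline
$\{1,\ldots,P\}$ & $m\geq3$ & $mP$ & $mP-\lfloor\frac{P-1}{m-1}\rfloor$ \\ \hline
any finite set & $m=2$ & $|G(S)|$ & $|G(S)|$ \\ \hline
\end{tabular}
\caption{\label{tab} The number of solutions needed for optimality. The last five rows are new. The multiset $G(S)$ is defined in Section \ref{two}.}
\end{table}

Most of our algorithms give each solution a target, which is a guess of the final total size. When a target can no longer be hit, the solution is reused for a larger one. The difficulty is that a solution that was recently optimal has nearly equal loads, so it has no room for a large job unless its next target is far away. The lower bounds count the targets that must be served at the same time, together with the solutions that are not yet ready for reuse.

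\section{Slacks and targets}\label{tools}
This section contains one tool for lower bounds and one for algorithms.

A schedule of total size $W$ is {\it flat} if its makespan is $\frac Wm$, so that all machines are busy throughout $[0,\frac Wm)$. If $W\geq mP$, a schedule is optimal exactly when it is flat. Let $L$ be the total length of time during which at least one machine is busy. The {\it slack} of the schedule is $s=mL-W\geq 0$, which is the unused machine time within these periods.

Suppose that a job of size $p$ is added. It increases $L$ by some $x\in[0,p]$, and the rest of the job uses previously unused time, so $p-x\leq s$. The new slack is $s'=s-p+mx$. Using $x\geq0$, $x\geq p-s$, and $m\geq2$, we get
\begin{equation}\label{step}
|s-p|\ \leq\ s'\ \leq\ s+(m-1)p \ .
\end{equation}

\begin{claim}\label{slack}
Suppose that a solution has slack $s$ after an input $I$, and that it is flat after $I$ is continued by a sequence $J$ of total size $\sigma$.
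\begin{itemize}
\item[(a)] If $J$ has at most $m-1$ jobs, then $s=\sigma$.
\item[(b)] If $J$ contains $k\leq m$ jobs of size $P$, then $k(mP-\sigma)\leq(m-k)s$.
\end{itemize}
\end{claim}
\begin{proof}
Let $W$ be the total size of $I$. Split $[0,\frac{W+\sigma}m)$ into the set $X$ of times at which some job of $I$ runs, and its complement $Y$. Their lengths are $\frac{W+s}m$ and $\frac{\sigma-s}m$. At every time in $Y$, there are $m$ distinct jobs of $J$ running. This proves (a). The jobs of $J$ together receive time $s$ within $X$, and each of them receives time at most $\frac{\sigma-s}{m}$ within $Y$. Hence $kP\leq s+k\cdot\frac{\sigma-s}m$, which is (b).
\end{proof}

For the algorithms, a solution is described by {\it targets} $U_0\leq U_1\leq U_2\leq\cdots$, where $U_j\geq W_j$ is chosen when job $j$ arrives. We call $U_j-W_j$ the {\it reserve} of the solution after job $j$. The targets are {\it feasible} if, for all $1\leq j_1<j_2<\cdots<j_m$,
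\begin{equation}\label{feas}
\sum_{i=1}^m U_{j_i}\ \geq\ m\Big(W_{j_1}+\sum_{i=2}^m p_{j_i}\Big) \ .
\end{equation}
The next claim turns targets into a schedule. It is essentially Sahni's algorithm for scheduling with due dates \cite{Sah}, and the same assignment rule underlies the optimal online algorithms with one solution \cite{CVW,EJS}. We prove it in the form that we need.

\begin{claim}\label{sched}
Given feasible targets, one can schedule the jobs online so that the makespan after job $j$ is at most $T_j=\max\{\frac{U_j}m,\max_{i\leq j}p_i\}$. In particular, the solution is optimal whenever its reserve is zero.
\end{claim}
\begin{proof}
We use no idle time. When job $j$ arrives, number the machines so that their loads are $\lambda_1\leq\cdots\leq\lambda_m$, and let $\lambda_{m+1}=T_j$. Since the values $T_j$ are non-decreasing, $\lambda_m\leq T_j$. Suppose that $\lambda_1\leq T_j-p_j$, and let $\ell\leq m$ be the largest index with $\lambda_\ell\leq T_j-p_j$. Put $\mu=\lambda_\ell+\lambda_{\ell+1}+p_j-T_j$, so that $\lambda_\ell<\mu\leq\lambda_{\ell+1}$. The job runs on machine $\ell$ during $[\lambda_\ell,\mu)$ and, if $\ell<m$, on machine $\ell+1$ during $[\lambda_{\ell+1},T_j)$. These slots are disjoint and have total length $p_j$. The new sorted loads are $\lambda_1,\ldots,\lambda_{\ell-1},\mu,\lambda_{\ell+2},\ldots,\lambda_{m+1}$. Thus, if $B_i^j$ is the sum of the $i$ smallest loads after job $j$, we have $B_m^j=W_j$ and
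\begin{equation}\label{rec}
B_i^j=\max\{B_i^{j-1},\ B_{i+1}^{j-1}+p_j-T_j\} \quad\mbox{for } 1\leq i\leq m-1 \ .
\end{equation}

Assume that some job cannot be assigned in this way, and let $j_m$ be the first one. Then $B_1^{j_m-1}>T_{j_m}-p_{j_m}\geq0$. By \eqref{rec}, whenever $B_i^n>0$ for some $i<m$, there is a job $n'\leq n$ with $B_i^n=B_{i+1}^{n'-1}+p_{n'}-T_{n'}$, and then $B_{i+1}^{n'-1}>0$ as well. Applying this for $i=1,\ldots,m-1$ gives jobs $j_1<\cdots<j_{m-1}<j_m$ with
$$W_{j_1-1}+\sum_{i=1}^{m-1}(p_{j_i}-T_{j_i})=B_1^{j_m-1}>T_{j_m}-p_{j_m} \ .$$
Since $T_j\geq \frac{U_j}m$, this contradicts \eqref{feas}.
\end{proof}

We will often verify feasibility by showing that every increase of a target is large.

\begin{claim}\label{jump}
Suppose that whenever $U_j>U_{j-1}$, there is an upper bound $q$ on the sizes of job $j$ and all later jobs such that
$$U_j-W_{j-1}\ \geq\ mq-\frac{U_{j-1}-W_{j-1}}{m-1} \ .$$
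Then the targets are feasible.
\end{claim}
\begin{proof}
Fix $j_1<\cdots<j_m$, and let $t$ be the largest index with $U_{j_t}=U_{j_1}$. If $t=m$, then \eqref{feas} follows from $U_{j_m}\geq W_{j_m}$. Otherwise, let $j$ be the first job after $j_t$ at which the target increases, so $j\leq j_{t+1}$. Let $q$ be the bound for this job, and let $\sigma=U_{j-1}-W_{j-1}\geq0$. Since $t\geq1$,
$$\sum_{i=1}^m U_{j_i}\ \geq\ mW_{j-1}+t\sigma+(m-t)\Big(mq-\frac\sigma{m-1}\Big)\ \geq\ m\big(W_{j-1}+(m-t)q\big) \ .$$
This implies \eqref{feas}, because $W_{j_1}+\sum_{i=2}^tp_{j_i}\leq W_{j-1}$, and $p_{j_i}\leq q$ for $i>t$.
\end{proof}

\section{Constant numbers of sizes}\label{const}
We start with a lower bound that holds for every set. It extends the idea of \cite[Proposition 1]{Eps}, that different last jobs require different earlier schedules, to the last $m-1$ jobs.

\begin{proposition}\label{sumset}
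For a finite set $S$, the value $\Ns_m(S)$ is at least the number of distinct sums of at most $m-1$ elements of $S$, where repetitions and the empty sum are allowed. In particular, $\Ns_m(S)\geq d+1$, and $\Ns_m(S)\geq\binom{m+r-1}{r}$ if $S$ has rank $r$.
\end{proposition}
\begin{proof}
Present $m$ jobs of size $P$, followed by at most $m-1$ sorted jobs of total size $\sigma$. An optimal solution for this input is flat. By Claim \ref{slack}(a), its slack after the first $m$ jobs is $\sigma$. Different values of $\sigma$ therefore require different solutions. For the last bound, choose $r$ rationally independent sizes. The $\binom{m+r-1}{r}$ multisets of at most $m-1$ of these sizes have distinct sums.
\end{proof}

It follows that no infinite set admits an optimal algorithm with finitely many solutions.

Next, we find the worst case for $d$ sizes. Until Theorem \ref{md}, the machines may have speeds $v_1\geq\cdots\geq v_m>0$, whose sum is $V$. In this model, the optimal makespan for jobs of total size $W$ is the maximum of $\frac WV$ and the ratios, for $i<m$, between the total size of the $i$ largest jobs and $v_1+\cdots+v_i$ \cite{HLS,GS}. In particular, it equals $\frac WV$ if the largest size in the input occurs at least $m$ times.

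\begin{proposition}\label{mdlow}
Let $K\geq1+(m-1)(1+\frac V{v_m})$. An optimal algorithm for $S=\{1,K,\ldots,K^{d-1}\}$ has at least $m^d$ solutions, even for sorted inputs.
\end{proposition}
\begin{proof}
Let $x_i=K^{d-i}$. For $\rho\in\{0,\ldots,m-1\}^d$, the sorted input $I_\rho$ has $m+\rho_1$ jobs of size $x_1$, and $\rho_i$ jobs of size $x_i$ for each $i\geq2$. An optimal schedule for $I_\rho$ keeps all machines busy until its makespan.

Suppose that one solution is optimal for both $I_\rho$ and $I_{\rho'}$, where $\rho\neq\rho'$, and let $y$ and $y'$ be its makespans. Let $i$ be the first coordinate in which the vectors differ, say $\rho_i<\rho'_i$. In each input, the jobs smaller than $x_i$ have total size below $\eta=\frac{m-1}{K-1}x_i$. By the choice of $K$,
$$y'-y>\frac{x_i-\eta}{V}\geq\frac{\eta}{v_m} \ .$$
The jobs of $I_\rho$ of size at least $x_i$ form a common prefix of the two inputs, so they are completed by time $y$ in both schedules. The rest of $I_{\rho'}$ has at most $m-1$ jobs of size $x_i$. Thus, at every time in $[y,y')$, some machine runs a smaller job. The smaller jobs of $I_{\rho'}$ then have total size at least $v_m(y'-y)>\eta$, a contradiction.
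\end{proof}

The matching algorithm guesses the number of jobs of each size modulo $m$. This generalizes the parity guess of \cite{Eps}.

\medskip
\noindent{\bf The algorithm.} Let $S=\{x_1,\ldots,x_d\}$ be arbitrary. There is one solution for each $\rho\in\{0,\ldots,m-1\}^d$. It maintains a schedule of placeholders, which is initially an optimal schedule for $\rho_i$ placeholders of size $x_i$, for $i=1,\ldots,d$. An arriving job of size $p$ takes the slots of an unused placeholder of size $p$. If there is none, then $m$ placeholders of size $p$ are first added, as follows.

Let $T$ and $W$ be the makespan and the total size of the existing placeholders, used or not, and let $T'=\max\{T,\frac{W+mp}V\}$. Cut $[0,T')$ into intervals in which the set of free machines is constant, and cut each interval into $m$ equal parts. In the $h$th part, the $\ell$th new placeholder is offered the machine whose index is congruent to $h+\ell$ modulo $m$, if this machine is free. Each new placeholder keeps as much of its offer as it needs.

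\medskip
\noindent{\bf Analysis.} No placeholder is offered two machines at once, and no machine is offered twice at once. Each new placeholder is offered an equal share of the free capacity, which is $\frac{VT'-W}{m}\geq p$, so the assignment is valid. If $T$ was optimal for the old placeholders, then $T'$ is a lower bound on the optimal makespan for the enlarged set. Hence the schedule of placeholders is always optimal.

After $n_i$ jobs of size $x_i$ have arrived, the number of unused placeholders of this size lies in $\{0,\ldots,m-1\}$ and is congruent to $\rho_i-n_i$ modulo $m$. The solution with $\rho_i\equiv n_i$ for all $i$ has no unused placeholders, so it is optimal. Together with Proposition \ref{mdlow}, this proves the following theorem.

\begin{theorem}\label{md}
For $m\geq 2$ machines with any positive speeds, every known set of $d$ sizes admits an optimal algorithm with $m^d$ solutions. For some sets of $d$ sizes this number is necessary, even for sorted inputs.
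\end{theorem}

From now on the machines are identical. We show that Proposition \ref{sumset} can also be tight. Assume that $S\subseteq[1,q]$, where $q=\frac m{m-1}$.

\medskip
\noindent{\bf The algorithm for close sizes.} Each solution holds a multiset of {\it tickets} with sizes in $S$. Initially there is one solution for each of the $\binom{m+d-1}{d}$ multisets of at most $m-1$ sizes, and we regard these tickets as issued at step $0$. When job $j$ arrives, every solution that holds no ticket of size $p_j$ is issued tickets of this size until it holds $m$ tickets altogether. Then every solution spends one ticket of size $p_j$ on job $j$. The target $U_j$ of a solution is the total size of the tickets issued to it up to and including step $j$. Its reserve is thus the total size of the tickets that it holds.

\medskip
\noindent{\bf Analysis.} Step $j$ maps the multisets containing $p_j$ bijectively onto those with at most $m-2$ elements. It maps the other multisets bijectively onto those with exactly $m-1$ elements. Thus, after every step, some solution has no tickets and has reserve zero. By Claim \ref{sched}, it remains to prove the next claim.

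\begin{claim}
The targets of every solution are feasible.
\end{claim}
\begin{proof}
Fix a solution and $j_1<\cdots<j_m$. Ignore the tickets spent on jobs $1,\ldots,j_1$. Call the tickets spent on $j_2,\ldots,j_m$ {\it marked}, and call all remaining tickets {\it unmarked}. Let $Z_i$ be the total size of the unmarked tickets issued up to and including step $j_i$, and let $Y_i$ be the total size of the marked tickets issued after step $j_i$. Then
$$U_{j_i}-\Big(W_{j_1}+\sum_{h=2}^mp_{j_h}\Big)=Z_i-Y_i \ ,$$
so we need $\sum_iZ_i\geq\sum_iY_i$. This is clear if $Y_1=0$. Otherwise, let $n$ be the first step after $j_1$ at which tickets are issued, and let $p=p_n$. We have $n\leq j_m$, so the number $t$ of indices with $j_i<n$ satisfies $1\leq t\leq m-1$. Let $u=m-t$. Let $z$ be the number of unmarked tickets issued before step $n$, and let $c$ be the number of marked tickets issued after step $n$.

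Just before it spends a ticket on job $n$, the solution holds $m$ tickets. Of the $m-1$ marked tickets, $t-1$ are already spent and $c$ are not yet issued. So it holds $u-c$ marked tickets and $t+c$ unmarked ones. Consequently, at most $u-c$ marked tickets and at least $t+c-z$ unmarked tickets are issued at step $n$.

Each of the $z$ earlier unmarked tickets was issued by step $j_1$, and contributes at least $1$ to every $Z_i$. A ticket issued at step $n$ contributes $p$ to $u$ of the values $Z_i$ if it is unmarked, and to $t$ of the values $Y_i$ if it is marked. Each of the $c$ later marked tickets contributes at most $q$ to each of $Y_1,\ldots,Y_{m-1}$, and $Y_m=0$. Therefore,
\begin{align*}
\sum_{i=1}^m(Z_i-Y_i)\ &\geq\ mz+u(t+c-z)p-t(u-c)p-(m-1)cq\\
&=\ z(m-up)+c\big(mp-(m-1)q\big) \ .
\end{align*}
Both terms are non-negative, as $up\leq(m-1)q=m\leq mp$.
\end{proof}

Scaling the sizes and applying Proposition \ref{sumset}, we obtain the next theorem.

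\begin{theorem}
If $S$ consists of $d$ rationally independent sizes and $\max S\leq\frac m{m-1}\min S$, then $N_m(S)=\Ns_m(S)=\binom{m+d-1}{d}$.
\end{theorem}

\section{Integer sizes}\label{int}
Let $D=\gen\cap[0,mP)$. An element of $D$ may need $m$ or more summands, and then it is not counted in Proposition \ref{sumset}. We show that for integer sizes and enough machines, it still requires a solution of its own. The proof uses the smallest element of $\gen$ in each residue class modulo $P$. These elements form the Ap\'ery set, a standard tool for numerical semigroups \cite{RG}.

\begin{proposition}\label{genuslow}
If $S$ is a finite set of integers and $m\geq P^3$, then $\Ns_m(S)\geq|D|$.
\end{proposition}
\begin{proof}
For $\sigma\in D$, write $\sigma=aP+w$, where $w\in\gen$ and the integer $a\geq0$ is as large as possible. Fix a representation of $w$ as a sum of $t$ sizes. No non-empty subset of the summands has a sum divisible by $P$, since otherwise $a$ could be increased. Thus every summand is at most $P-1$, and the $t+1$ partial sums are distinct modulo $P$. This gives
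$$t\leq P-1 \mbox{ \ \ \ and \ \ \ } w\leq(P-1)^2 \ .$$
The sorted input $I_\sigma$ consists of $m+a$ jobs of size $P$, followed by these $t$ summands.

Suppose that one solution is optimal, and hence flat, for both $I_\sigma$ and $I_{\sigma'}$, where $\sigma\neq\sigma'$. Let $a',w',t'$ be the parameters of $\sigma'$, assume that $a\leq a'$, and let $k=a'-a\leq m-1$. Consider the time after the first $m+a$ jobs, which are common to both inputs. Since $t\leq m-1$, Claim \ref{slack}(a) shows that the slack at this time is $w$.

The rest of $I_{\sigma'}$ has $k+t'$ jobs, of total size $\tau=\sigma'-aP\neq w$. By Claim \ref{slack}(a) again, $k+t'\geq m$, so $m-k\leq P-1$. As $\tau$ is an integer below $mP$, Claim \ref{slack}(b) gives
$$k\ \leq\ k(mP-\tau)\ \leq\ (m-k)w\ \leq\ (P-1)^3 \ .$$
Hence $m\leq(P-1)^3+P-1<P^3$, a contradiction.
\end{proof}

The following algorithm works for every $m$ and every finite set of real sizes.

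\medskip
\noindent{\bf The algorithm.} There are $|D|$ solutions. Initially, and after each job, every element of $D$ is the reserve of exactly one solution. When job $j$ arrives, a solution with reserve $\sigma$ keeps its target if $\sigma-p_j\in\gen$, and its reserve becomes $\sigma-p_j\in D$. The elements of $D$ that were not obtained in this way become the reserves of the other solutions, by an arbitrary bijection.

\medskip
\noindent{\bf Analysis.} Suppose that a solution receives the reserve $\sigma'$ through this bijection. Then $\sigma'+p_j$ belongs to $\gen$ but not to $D$, so it is at least $mP$. The new target therefore satisfies
$$U_j=W_{j-1}+p_j+\sigma'\ \geq\ W_{j-1}+mP\ >\ U_{j-1} \ .$$
So the targets are non-decreasing, and they are feasible by Claim \ref{jump} with $q=P$. Some solution always has reserve zero, and Claim \ref{sched} yields
\begin{equation}\label{monoid}
N_m(S)\ \leq\ \big|\gen\cap[0,mP)\big| \ .
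\end{equation}

If the sizes are integers with greatest common divisor $1$, then $\gen$ meets every residue class modulo $P$. As in the last proof, its smallest element in each class is at most $(P-1)^2$. For $m\geq P^3$, all positive integers missing from $\gen$ are thus below $mP$, and $|D|=mP-\gamma(S)$. Combining \eqref{monoid} with Proposition \ref{genuslow} proves the next theorem.

\begin{theorem}\label{genus}
Let $S$ be a set of positive integers with greatest common divisor $1$ and maximum $P$. For $m\geq P^3$, we have $N_m(S)=\Ns_m(S)=mP-\gamma(S)$.
\end{theorem}

For example, for two coprime sizes $a<b$ and $m\geq b^3$, Sylvester's formula for the genus (see \cite{RG}) shows that exactly $mb-\frac{(a-1)(b-1)}2$ solutions are needed.

The bound \eqref{monoid} also determines the order of growth for real sizes. A finite set of rank $r$ generates an additive group isomorphic to $\mathbb{Z}^r$. Every element of $D$ is a sum of fewer than $mP/\min S$ sizes, so its coordinates in a fixed basis are $O(m)$ in absolute value. Thus $|D|=O(m^r)$, which matches Proposition \ref{sumset}.

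\begin{theorem}
For a fixed finite set $S$ of rank $r$, both $N_m(S)$ and $\Ns_m(S)$ are $\Theta(m^r)$, with constants that depend on $S$.
\end{theorem}

\section{Consecutive integer sizes}\label{cons}
In this section $S=\{1,\ldots,P\}$, and we assume no relation between $m$ and $P$. For $p\in S$, define
$$e_p=\Big\lfloor\frac{p-1}{m-1}\Big\rfloor \mbox{ \ \ \ and \ \ \ } H_p=mp-e_p \ .$$
Note that $(m-1)e_p<p\leq(m-1)(e_p+1)$, that $H_p\geq p$, and that $H_p$ increases with $p$. For an integer $\sigma\geq0$, let $J_\sigma$ consist of $\lfloor\sigma/P\rfloor$ jobs of size $P$, followed by one job of size $\sigma\bmod P$ if this remainder is positive.

\begin{proposition}\label{sortlow}
Let $I$ be an input of total size at least $mP$. No solution is optimal for two of the inputs $I,J_\sigma$ with $0\leq\sigma<H_P$. In particular, $\Ns_m(S)\geq H_P$.
\end{proposition}
\begin{proof}
Suppose that a solution is optimal for two distinct values $\sigma=aP+w$ and $\sigma'=a'P+w'$, where $0\leq w,w'<P$ and $a\leq a'\leq m-1$. By Claim \ref{slack}(a), its slack after $I$ and $a$ further jobs of size $P$ is $w$. The rest of $J_{\sigma'}$ has a total size different from $w$, so it has at least $m$ jobs. This forces $a=0$ and $a'=m-1$. By Claim \ref{slack}(b) with $k=m-1$,
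$$w\ \geq\ (m-1)(mP-\sigma')\ \geq\ (m-1)(e_P+1)\ \geq\ P \ ,$$
a contradiction. To obtain sorted inputs, let $I$ consist of $m$ jobs of size $P$.
\end{proof}

Without the sorted order, a long sequence of small jobs can precede the large ones. For $m\geq3$, it forces $e_P$ additional solutions to have a small slack.

\begin{proposition}\label{unsortlow}
If $m\geq3$, then $N_m(S)\geq mP$.
\end{proposition}
\begin{proof}
Consider an optimal algorithm with finitely many solutions. For $n\geq mP$, let $I_n$ consist of $n$ jobs of size $1$. Let $c_n$ be the number of solutions whose slack after $I_n$ is below $P$. Let $\Phi_n\geq0$ be the sum of $\min\{s,P\}$ over all solutions, where $s$ is the slack after $I_n$.

For $\sigma=0,\ldots,P-1$, take a solution that is optimal for $I_{n+1},J_\sigma$. This input extends $I_n$ by at most $2\leq m-1$ jobs. By Claim \ref{slack}(a), the solution has slack $\sigma+1$ after $I_n$, and slack $\sigma$ after $I_{n+1}$. These $P$ solutions are distinct, and together they contribute $-P$ to $\Phi_{n+1}-\Phi_n$. Exactly $P-1$ of them are counted in $c_n$. By \eqref{step}, each of the other $c_n-P+1$ solutions counted in $c_n$ contributes at most $m-1$. Every remaining solution contributes at most zero. Thus,
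$$\Phi_{n+1}-\Phi_n\ \leq\ -P+(m-1)(c_n-P+1) \ .$$
If $c_n\leq P+e_P-1$, the right-hand side is at most $-1$. This cannot hold for all $n$, so we may fix $n$ with $c_n\geq P+e_P$.

By Proposition \ref{sortlow}, the inputs $I_n,J_\sigma$ with $P\leq\sigma<H_P$ have $H_P-P$ distinct optimal solutions. Each of them has slack at least $P$ after $I_n$. Indeed, if $\sigma\leq(m-1)P$, the slack is $\sigma$ by Claim \ref{slack}(a). Otherwise, $J_\sigma$ has $m-1$ jobs of size $P$, and by Claim \ref{slack}(b) the slack is at least $(m-1)(mP-\sigma)\geq P$. None of these solutions is counted in $c_n$, so the algorithm has at least $(P+e_P)+(H_P-P)=mP$ solutions.
\end{proof}

This matches \eqref{monoid}. For sorted inputs, we save $e_P$ solutions by choosing which solution receives each new target.

\medskip
\noindent{\bf The algorithm for sorted inputs.} We start with $H_P$ active solutions, whose reserves are $0,\ldots,H_P-1$. After a job of size $p$ there will be $H_p$ active solutions, with reserves $0,\ldots,H_p-1$. When job $j$ of size $p$ arrives, an active solution with reserve $\sigma$ acts as follows.

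\smallskip
\noindent{\bf Case 1.} If $\sigma\geq H_p$, it becomes inactive, and it assigns this job and all later jobs arbitrarily.

\smallskip
\noindent{\bf Case 2.} If $p\leq\sigma<H_p$, it keeps its target.

\smallskip
\noindent{\bf Case 3.} The $p$ solutions with $\sigma<p$ receive the $p$ targets $W_{j-1}+v$, for $v=H_p,\ldots,H_p+p-1$. For $i=1,\ldots,e_p$, the value $v=mp-i$ goes to the solution with $\sigma=(m-1)i$. The other values, which are all at least $mp$, are distributed arbitrarily among the other solutions of this case.

\medskip
\noindent{\bf Analysis.} As the input is sorted, all the reserves $0,\ldots,H_p-1$ are present when job $j$ arrives. Case 3 is well defined since $(m-1)e_p<p$. Case 2 produces the reserves $0,\ldots,H_p-p-1$, and Case 3 produces $H_p-p,\ldots,H_p-1$, as required. Targets change only in Case 3, where $v>\sigma$ and $v\geq mp-\frac\sigma{m-1}$. No later job is larger than $p$, so Claim \ref{jump} applies to each solution for as long as it is active. By Claim \ref{sched}, the active solution with reserve zero is optimal. We have proved the following theorem.

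\begin{theorem}\label{interval}
Let $S=\{1,\ldots,P\}$. Then $\Ns_m(S)=mP-\lfloor\frac{P-1}{m-1}\rfloor$ for every $m\geq2$, and $N_m(S)=mP$ for every $m\geq3$.
\end{theorem}

\section{Two identical machines}\label{two}
Let $m=2$, and let $S$ be any finite set of real sizes. By \eqref{step}, a solution whose slack is at most $x$ after a job of size $p$ had a slack in $[p-x,p+x]$ before this job. We show that this is the only obstacle.

Let $G$ be a finite multiset of non-negative reals. A pair $(p,x)$, where $p\in S$, $x\in G$, and $x<\frac p2$, is {\it violated} if
$$\big|G\cap[p-x,p+x]\big|\ <\ \big|G\cap[0,x]\big| \ ,$$
where elements are counted with multiplicity. Start with the single element $g_1=0$. As long as there is a violated pair, choose one that minimizes $p+x$, and add $p+x$ to the multiset. Denote the added elements by $g_2,g_3,\ldots$, and the resulting multiset by $G(S)$.

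Adding an element $g$ changes neither count for pairs with $p+x<g$, and it creates no new such pair. Hence $g_1\leq g_2\leq\cdots$. The lower bound below also shows that the procedure stops, since $\Ns_2(S)\leq 2^d$ by Theorem \ref{md}.

\begin{proposition}\label{twolow}
If the procedure defines $g_i$, then $\Ns_2(S)\geq i$.
\end{proposition}
\begin{proof}
Fix an algorithm that is optimal for sorted inputs. Call an input {\it $i$-admissible} if it is sorted, it starts with two jobs of size $P$, and its last job is at least as large as every element of $S\cap[0,g_i]$. The input of two jobs of size $P$ is $i$-admissible. We show by induction on $i$ that after every $i$-admissible input $I$, at least $i$ solutions have slack at most $g_i$. For $i=1$, an optimal solution is flat and has slack zero.

Let $i>1$, and let $g_i=p+x$ be added for the pair $(p,x)$. Among $g_1,\ldots,g_{i-1}$, let $\alpha$ be the number of elements below $p-x$, and let $\beta$ be the number of elements that are at most $x$. Both numbers lie between $1$ and $i-1$. None of these $i-1$ elements exceeds $p+x$, so the violation means that $i-1-\alpha<\beta$, that is, $\alpha+\beta\geq i$.

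The input $I$ is $\alpha$-admissible, so at least $\alpha$ solutions have slack at most $g_\alpha<p-x$ after $I$. Now append a job of size $p$. The input remains sorted because $p\leq g_i$, and it is $\beta$-admissible because $p>x\geq g_\beta$. So at least $\beta$ solutions have slack at most $x$ after this job. By \eqref{step}, their slacks after $I$ lie in $[p-x,p+x]$. The two groups are therefore disjoint, and at least $\alpha+\beta\geq i$ solutions have slack at most $g_i$ after $I$.
\end{proof}

As in the two-solution algorithms of \cite{KKST,Eps}, the solutions of our algorithm exchange roles. Here each job size determines its own set of exchanges.

\medskip
\noindent{\bf The algorithm.} There are $|G(S)|$ solutions, and their reserves always form the multiset $G(S)$. When a job of size $p$ arrives, let $g_1,\ldots,g_h$ be the elements below $\frac p2$. For $\ell=1,\ldots,h$, choose a partner for $g_\ell$ among the elements of $G(S)$ in $[p-g_\ell,p+g_\ell]$ that have not been chosen yet. The two solutions of each pair exchange their reserves. All other solutions keep their reserves.

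\medskip
\noindent{\bf Analysis.}

\begin{claim}
The algorithm is well defined, and the targets of every solution are non-decreasing and feasible.
\end{claim}
\begin{proof}
Since no pair is violated in $G(S)$, the interval $[p-g_\ell,p+g_\ell]$ contains at least $\ell$ elements, so a partner exists. All partners exceed $\frac p2$, so the pairs are disjoint.

Let $\sigma_j$ be the reserve of a fixed solution after job $j$. We have
$$|\sigma_j-\sigma_{j-1}|\ \leq\ p_j\ \leq\ \sigma_j+\sigma_{j-1} \ .$$
For an exchange this follows from the choice of the partner, and otherwise it holds since $\sigma_j=\sigma_{j-1}\geq\frac{p_j}2$. By the first inequality, both $U_j=W_j+\sigma_j$ and $W_j-\sigma_j$ are non-decreasing. Using also the second inequality, we get for $i<j$ that
$$U_j=W_{j-1}+p_j+\sigma_j\ \geq\ W_{j-1}-\sigma_{j-1}+2p_j\ \geq\ W_i-\sigma_i+2p_j \ .$$
Adding $U_i=W_i+\sigma_i$ gives \eqref{feas}.
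\end{proof}

Since $0\in G(S)$, Claim \ref{sched} shows that the algorithm is optimal. With Proposition \ref{twolow}, this settles the case of two machines.

\begin{theorem}
For every finite set $S$ of sizes, $N_2(S)=\Ns_2(S)=|G(S)|$.
\end{theorem}

In particular, $N_2(\{1,\ldots,P\})=P+1$ by Theorem \ref{interval}, which completes the picture for consecutive sizes. If $\max S\leq2\min S$, only pairs with $x=0$ occur, so $G(S)=S\cup\{0\}$ and $N_2(S)=d+1$.

For $S=\{1,2,4,\ldots,2^{d-1}\}$, let $G_i$ consist of the elements of $G(S)$ below $2^i$, so $G_{-1}=G_0=\{0\}$. We show by induction that all elements of $G_i$ are below $\frac23\cdot2^i$. Let $p=2^i$, where $0\leq i<d$. Every pair $(p,x)$ has $x\in G_{i-1}$, so $x<\frac p3$, and $[p-x,p+x]$ contains no element of $G_i$. Pairs of the other sizes add elements only below $p$ or from $2p$ on. The procedure therefore adds $p+x$ exactly once for each $x\in G_{i-1}$, and these elements are below $\frac23\cdot2^{i+1}$. It follows that $|G_{i+1}|=|G_i|+|G_{i-1}|$, and $N_2(S)=|G_d|=F_{d+2}$.

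\section{Conclusion}
Parallel solutions can be exactly optimal for a known set of sizes if and only if this set is finite. We found the required number of solutions for two machines, for consecutive integers, and for arbitrary integers on sufficiently many machines. Several questions remain. The condition $m\geq P^3$ in Theorem \ref{genus} cannot be removed, since $N_m(\{1,P\})\leq m^2$ while $\gamma(\{1,P\})=0$, but we do not know the correct threshold. For a fixed set of rank $r\geq2$, we do not know whether $N_m(S)/m^r$ converges. It would also be interesting to have an exact description for every finite set on three machines, and to find how the number of solutions for a given set depends on the speeds of uniformly related machines.

\end{document}
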